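\documentclass{amsart}

\usepackage{mathtools,amsmath,amsthm,amssymb,enumitem,float}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ndl}{\mathcal{N}}
\newcommand{\cPi}{\overline{\Pi}}
\newcommand{\ltan}{\lambda^{\mathrm{tan}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\ObsDiam}{ObsDiam}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Symmetric hyperbolic slabs]{Symmetric Hyperbolic Slabs: Monotone
Tangential Curvature, Exact Equal-Mass Separation, and the Two Gaussians}
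\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{metric measure space, separation distance, observable diameter,
radial measure, Bakry--\'Emery Ricci curvature, hyperbolic Gaussian}
\subjclass[2020]{Primary 53C23; Secondary 60E15, 49Q10}

\begin{document}

\begin{abstract}
How far apart can two sets of equal mass lie under a radial probability
measure on hyperbolic space?  We answer this for smooth positive densities
with negative radial derivative whose tangential Bakry--\'Emery Ricci
curvature is nondecreasing in the radius.  In every dimension $n\ge2$ and for
every mass below one half, the farthest pairs are, up to closure, exactly the
two sides of a slab symmetric about a hyperplane through the origin.  The
Riemannian and wrapped Gaussians satisfy the hypothesis for every variance.
This gives their equal-mass separation distance exactly, and their observable
diameter exactly for small mass parameters.  Log-concavity cannot replace the
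curvature hypothesis, and for the Gaussians the signed distance from such a
hyperplane is never optimal for two unequal masses.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Two invariants measure concentration in Gromov's geometry of mm-spaces
\cite{gromov,shioya}.  For a complete separable metric space $X$ with a Borel
probability measure $\mu$, the separation distance is
\[
 \Sep(X;\kappa_0,\kappa_1)\coloneqq
 \sup\{d(A,B)\mid \mu(A)\ge\kappa_0,\ \mu(B)\ge\kappa_1\},
\]
where $A,B$ are Borel and $d(A,B)$ is the infimum of the distances between
their points.  The observable diameter $\ObsDiam(X;-\kappa)$ is the supremum,
over $1$-Lipschitz $f\colon X\to\R$, of the least length of an interval of
$f_*\mu$-measure at least $1-\kappa$.  Separation distances are known exactly
for spheres \cite{schmidt} and Euclidean Gaussians \cite{borell,sudakov},
because there a neighborhood of an isoperimetric set is again isoperimetric.

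Yokota \cite{yokota} found the pyramid limits of rescaled radial measures
that concentrate near a shell in high-dimensional hyperbolic space.  In his
Theorem~1.1, the signed distance from a hyperplane through the origin attains
the diameter of the limit.  We ask whether this function is already exactly
extremal in a fixed dimension, with no rescaling and no radial concentration.
Our answer uses the tangential Bakry--\'Emery curvature, which in
\cite[Section~4]{yokota} interprets the limit but does not enter its proof.

Let $n\ge2$, let $r$ be the distance from an origin $o$ in the space $\Hyp^n$
of curvature $-1$, and let
\begin{equation}\label{eq:measure}
 d\mu=Z^{-1}e^{-V(r)}\,d\operatorname{vol}_{\Hyp^n}
\end{equation}
be a probability measure, with $V\colon\R\to\R$ smooth and even.  Put
$X\coloneqq(\Hyp^n,d,\mu)$.  On vectors tangent to the spheres about $o$, the
tensor $\Ric+\Hess V$ has the eigenvalue
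$\ltan(r)=V'(r)\coth r-(n-1)$ \cite[Proposition~4.1]{yokota}.  Our hypothesis
is that
\begin{equation}\label{eq:hypothesis}
 V'>0\quad\text{and}\quad\ltan\text{ is nondecreasing}
 \qquad\text{on }(0,+\infty).
\end{equation}
The curvature $\ltan$ is allowed to take negative values.  For a totally
geodesic hyperplane $H\ni o$, let $u_H$ be the signed distance from $H$, with
either choice of positive side.  Define $q(\kappa)$ for $0<\kappa<1$ by
\[ \mu\bigl(u_H\ge q(\kappa)\bigr)=\kappa. \]

Some hypothesis beyond log-concavity is needed.  For the density
$e^{-3r/2}$ on $\Hyp^2$ and $\kappa$ close to $1/2$, the centered annulus
that leaves mass $\kappa$ on each side is wider than the slab
$\{|u_H|<q(\kappa)\}$; see Proposition~\ref{prop:counterexample}.

\begin{thm}[Symmetric slabs maximize equal-mass separation]\label{thm:main}
Assume \eqref{eq:hypothesis} and let $0<\kappa<1/2$.  Then
\begin{equation}\label{eq:main}
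 \Sep(X;\kappa,\kappa)=2q(\kappa).
\end{equation}
Borel sets $A,B$ of measure at least $\kappa$ attain this distance if and
only if their closures are $\{u_H\ge q(\kappa)\}$ and
$\{u_H\le-q(\kappa)\}$ for some hyperplane $H\ni o$.
\end{thm}

Thus $u_H$ has the widest gap between lower and upper $\kappa$-quantiles
among all $1$-Lipschitz functions, for all $\kappa$ at once.  The value is
explicit: $\sinh q(\kappa)$ is the upper $\kappa$-quantile of
$\sinh(\mathbf R)\Theta_1$, where $\mathbf R$ has the radial law of $\mu$ and
$\Theta$ is an independent uniform point of $\Sph^{n-1}$.

The two hyperbolic Gaussians with parameter $\sigma>0$ have the following
data.
\begin{table}[H]
 \centering\small
 \renewcommand{\arraystretch}{1.5}
 \begin{tabular}{@{}lllll@{}}
  \hline
  Family & $V(r)$ & $\bar r_n$ & $\sigma_*$ & $\ltan\ge0$ when\\
  \hline
  Riemannian & $\frac{r^2}{2\sigma^2}$ & $(n-1)\sigma^2$ & $\sigma$
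   & $(n-1)\sigma^2\le1$\\
  Wrapped & $\frac{r^2}{2\sigma^2}+(n-1)\log\frac{\sinh r}r$
   & $\sigma\sqrt n$ & $\sigma/\sqrt2$ & $(n-1)\sigma^2\le3/2$\\
  \hline
 \end{tabular}
 \caption{Potential, radial center, and limiting radial deviation.}
 \label{tab:gaussians}
\end{table}

\begin{thm}[Exact values for the Gaussians]\label{thm:gaussians}
Fix $\sigma>0$.  Let $(X_n)_{n\ge2}$ be either family, with quantile
functions $q_n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The curvature $\ltan$ is strictly increasing, and
Theorem~\ref{thm:main} applies to every $X_n$.
\item There is $\kappa_\sigma>0$, independent of $n$, such that
$\ObsDiam(X_n;-\kappa)=2q_n(\kappa/2)$ for $0<\kappa\le\kappa_\sigma$.  Under
the condition in the last column of Table~\ref{tab:gaussians}, this holds for
all $0<\kappa<1$.
\item For fixed $0<\kappa<1/2$, as $n\to+\infty$,
\[ \Sep(X_n;\kappa,\kappa)=2\bar r_n-\log n+2\omega+o(1). \]
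Here $\mathbb P(\sigma_*G+\log|G'|\ge\omega)=2\kappa$ for independent standard
normal variables $G,G'$.
\end{enumerate}
\end{thm}

The leading order in (iii) is the diameter of the critical pyramid in
\cite{yokota}, and $-\log n$ is the correction in the effective radius
introduced there.  The constant term records radial and angular fluctuations
that the rescaled limit does not see.

Unlike its Euclidean Gaussian counterpart, \eqref{eq:main} cannot in general
be obtained by integrating an isoperimetric inequality.  For the Riemannian
Gaussian, even the exact isoperimetric profile would give a bound exponential
in $n$, while the true value is linear (Remark~\ref{rem:profile}).  That
method does work when $\ltan$ is constant.  The density is then
$\cosh^{-a}r$, which satisfies $\mathrm{CD}(a-n+1,n-a)$ and falls under
Milman's model inequalities \cite{milman}.  The closest finite-distance
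result we know for general radial measures is that of Akopyan and Karasev
\cite[Theorem~4.2]{akopyan}.  It compares neighborhoods in $\R^n$ of zero
sets of \emph{odd} maps with those of linear subspaces.  We assume no symmetry
between $A$ and $B$.

The proof fixes the distance and maximizes the two masses.  After
symmetrization, the shortest segments between the two sets move according to
an ordinary differential equation.  Along it, the monotonicity of $\ltan$
gives a sign to the derivative of a flux, and this forces one of the two sets
to lie beyond the symmetric slab.  Symmetrizing and then following a
generating curve is an established approach to perimeter problems with radial
density \cite{kolesnikov}.  The idea that a wrongly bent curve must contradict
the symmetrization comes from Chambers \cite{chambers}, and Silini
\cite{silini} adapted it to log-convex densities on $\Hyp^n$.  Our problem is
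nonlocal and couples two curves, so we prove the required regularity directly.

Section~\ref{sec:pairs} constructs symmetric optimizers,
Section~\ref{sec:needles} derives their equation, and
Section~\ref{sec:nesting} proves Theorem~\ref{thm:main}.
Section~\ref{sec:gaussians} treats the observable diameter and the Gaussians.
Section~\ref{sec:limits} shows what fails outside the hypotheses.

\section{Extremal pairs and cap symmetrization}\label{sec:pairs}

In Sections~\ref{sec:pairs}--\ref{sec:nesting} we assume
\eqref{eq:hypothesis}, fix $t>0$, and put $D\coloneqq2t$.  Write
$d_C\coloneqq d(\cdot,C)$ and $S_\rho\coloneqq\{r=\rho\}$.  Let $p$ be the
probability density of $r$, which is proportional to $e^{-V}\sinh^{n-1}r$,
and put
\[ \Lambda(r)\coloneqq V'(r)\coth r=\ltan(r)+n-1. \]
This function is positive and nondecreasing, so $V'=\Lambda\tanh r$ is
strictly increasing.  If $\Lambda\le n-1$ everywhere, then
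$e^{-V}\ge e^{-V(0)}\cosh^{1-n}r$ has infinite integral.  Hence
$\Lambda>n-1$ for large $r$, and $p$ decays exponentially.  Integration by
parts gives $\int V'(r)\,d\mu=(n-1)\int p\coth r\,dr<+\infty$.

We use the hyperboloid model, in which
$\cosh d(x,y)=-\langle x,y\rangle=x_0y_0-\sum_{i\ge1}x_iy_i$.  With
$H=\{z_1=0\}$ and $u=u_H$,
\[
 z_0=\cosh r,\qquad z_1=\sinh u=\sinh r\cos\vartheta,
 \qquad\vartheta\in[0,\pi].
\]
The \emph{axis} is the geodesic $\{z_2=\dots=z_n=0\}$, and $o_s$ is its point
with $u=s$.  Let $\Hyp^2$ be the plane with coordinates $z_0,z_1,z_2$, and let
$\Pi\coloneqq\{z\in\Hyp^2\mid z_2>0\}$.  We identify sets invariant under the
group $O(n-1)$ fixing the axis with their traces in $\cPi$.  This preserves
distances between sets, and $\mu$ becomes the measure with density
\[ w(z)\coloneqq\mathrm{const}\cdot z_2^{\,n-2}e^{-V(r(z))} \]
relative to area.  The nearest points of an invariant closed set to a point of
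$\Pi$ lie in $\cPi$.

We need the spherical isoperimetric theorem \cite{schmidt} in the following
form.  If two closed subsets of $\Sph^{n-1}$ have positive measures and
positive angular distance, then this distance is at most that of two caps with
the same measures and antipodal centers.  Equality holds only for such caps.

\begin{defn}[Extremal and normalized pairs]
A pair $(A,B)$ of closed sets of positive measure is \emph{admissible} if
$d(A,B)\ge D$.  It is \emph{extremal} if, in addition, no admissible pair has
both masses strictly larger.  An extremal pair is \emph{normalized} if:
\begin{enumerate}[label=\textup{(N\arabic*)}]
\item whenever $r(z)=r(z')>0$ and $\vartheta(z')\le\vartheta(z)$, we have
$z\in A\Rightarrow z'\in A$ and $z'\in B\Rightarrow z\in B$;
\item $A=\overline{\{d_B>D\}}$ and $B=\overline{\{d_A>D\}}$.
\end{enumerate}
\end{defn}

Competitors need not be closed, since taking closures preserves their
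distance.

\begin{prop}[Existence and normalization]\label{prop:existence}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $(A,B)$ is extremal, then an admissible pair with masses at least
$\mu(A),\mu(B)$ has exactly these masses.
\item For every admissible pair there is an extremal pair whose masses are at
least as large.
\item For every extremal pair there is a normalized pair whose sections by
$S_\rho$ have the same spherical measures for almost every $\rho$.
\end{enumerate}
\end{prop}

\begin{proof}
For closed $C\ne\emptyset$, the set $\{d_C=D\}$ is null.  Indeed, each of its
points lies on the boundary of an open ball disjoint from it, and so is not a
density point.

(i) Let $(A',B')$ be such a pair with, say, $\mu(A')>\mu(A)$.  For small
$\eps>0$, the sets $\{d_{B'}\ge D+\eps\}$ and $\{d_{B'}\le\eps\}$ have masses
larger than $\mu(A)$ and $\mu(B')$.  This contradicts extremality.

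(ii) Take a sequence $(A_k,B_k)$ maximizing the sum of the masses among
admissible pairs with masses at least the given ones.  The functions
$d_{A_k},d_{B_k}$ are $1$-Lipschitz and bounded at $o$, so they converge
locally uniformly along a subsequence.  The zero sets $A,B$ of the limits
satisfy $d(A,B)\ge D$.  Since $\limsup\mathbf 1_{A_k}\le\mathbf 1_A$, and
likewise for $B$, Fatou's lemma shows that $(A,B)$ is a maximizer.

(iii) On each $S_\rho$, replace the sections by caps of the same measures
centered at $\vartheta=0$ and $\vartheta=\pi$, and discard null sections.  The
distance between points of $S_\rho$ and $S_{\rho'}$ increases with their
angle.  The spherical theorem therefore shows that the new sets are at
distance at least $D$.  By (i), taking their closures adds only null sets.
We obtain an extremal pair $(A,B)$ satisfying (N1).

By (i), the open set $\{d_B>D\}\setminus A$ is empty.  Also
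$A\subset\{d_B\ge D\}$.  Thus $\overline{\{d_B>D\}}$ is the support of
$\mu|_A$, and the same holds with $A,B$ exchanged.  Replace both sets by these
supports.  The new pair is extremal, and the same observation applied to it
gives (N2).  Property (N1) is retained, because it makes $d_B$ nonincreasing
and $d_A$ nondecreasing in $\vartheta$ on each sphere.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:nesting}, $(A,B)$ is a
normalized pair.  By (N2), each set is the closure of its interior, and
$\partial A=A\cap\{d_B=D\}$.  Reflecting in $H$ and exchanging the sets gives
another normalized pair.  Each statement below therefore has a \emph{mirror
statement}.

\begin{lem}[No thin spherical pieces]\label{lem:thin}
Let $x,x'\in A\cap S_\rho$ with $\rho\ge D$ and $\vartheta(x)<\vartheta(x')$.
Then the two points with radii $\rho\pm D$ on the ray from $o$ through $x$ do
not both belong to $B$.
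\end{lem}

\begin{proof}
Otherwise, by (N1), $B$ contains the points with these radii on every ray
passing near $x'$.  Near $x'$ the set $A$ is then contained in $S_\rho$,
contrary to (N2).
\end{proof}

The next lemma is a finite-distance form of the instability of centered
spheres for strictly log-concave radial densities
\cite[Theorem~3.10]{rosales}.

\begin{lem}[No concentric spheres]\label{lem:spheres}
There are no $\rho,\rho'\ge0$ with $|\rho-\rho'|=D$, $S_\rho\subset A$, and
$S_{\rho'}\subset B$.  Moreover,
\begin{equation}\label{eq:moment}
 \int_AV'(r)\cos\vartheta\,d\mu>0.
\end{equation}
\end{lem}

\begin{proof}
By mirror symmetry, suppose that $\rho'=\rho+D$.  Then $A$ has no points with
$\rho<r<\rho'+D$, and $B$ has none with $\rho-D<r<\rho'$.  In particular
$\rho>0$, since $A$ has no isolated point.  Put
\[
 A_{\mathrm{out}}\coloneqq A\cap\{r\ge\rho'+D\},\qquad
 B_{\mathrm{in}}\coloneqq B\cap\{r\le\rho-D\}.
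\]
Lemma~\ref{lem:thin} and its mirror statement give
\begin{equation}\label{eq:gaps}
 d\bigl(B_{\mathrm{in}},S_\rho\cap\{\vartheta\le2\pi/3\}\bigr)>D,\qquad
 d\bigl(A_{\mathrm{out}},S_{\rho'}\cap\{\vartheta\ge\pi/3\}\bigr)>D.
\end{equation}

Let $U(z,s)$ be the closed ball with center $z$ and radius $s>0$.  Its measure
is smooth in $(z,s)$ and radial in $z$.  The Laplacian commutes with
integration over balls, so
$\Delta_z\mu(U(z,s))|_{z=o}=-V'(s)p(s)$.  Hence
\begin{equation}\label{eq:ball}
 \mu\bigl(U(o_\eps,s+c\eps^2)\bigr)-\mu\bigl(U(o,s)\bigr)
 =\eps^2p(s)\Bigl(c-\frac{V'(s)}{2n}\Bigr)+o(\eps^2).
\end{equation}
Choose $c$ with $V'(\rho)<2nc<V'(\rho')$, and put
$U\coloneqq U(o_\eps,\rho+c\eps^2)$ and
$U'\coloneqq U(o_\eps,\rho'+c\eps^2)$.  From $A$ delete
$\{r\le\rho\}\setminus U$, and add $U\cap\{r>\rho\}$.  From $B$ delete
$U'\cap\{r\ge\rho'\}$, and add $\{r<\rho'\}\setminus U'$.  By
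\eqref{eq:ball}, both masses increase strictly for small $\eps>0$.

The new sets lie in $U\cup A_{\mathrm{out}}$ and
$B_{\mathrm{in}}\cup(\Hyp^n\setminus U')$, respectively.  The added pieces
lie within $O(\eps)$ of the two caps in \eqref{eq:gaps}.  The new sets are
therefore at distance at least $D$, contrary to extremality.

By (N1), the integral in \eqref{eq:moment} is positive unless almost every
section of $A$ is null or full.  In that case (N2) makes $A$ and $B$ invariant
under $O(n)$.  A boundary point of $A$ and a nearest point of $B$ then give
the spheres just excluded.
\end{proof}

\section{Needles and their differential equation}\label{sec:needles}

Points $x\in A\cap\Hyp^2$ and $y\in B\cap\Hyp^2$ are \emph{partners} if
$d(x,y)=D$.  A \emph{needle} is a pair $(x,y)$ of partners that both lie in
$\Pi$.  The set $\Ndl$ of needles is closed in $\Pi\times\Pi$.

If $x\in A\cap\Pi$ has a partner $y\ne o$, then
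\begin{equation}\label{eq:order}
 \vartheta(x)\le\vartheta(y).
\end{equation}
Otherwise we could increase the angle of $y$, which would keep it in $B$ and
bring it closer to $x$.

\begin{lem}[Sectors are occupied]\label{lem:sector}
Let $x\in A\cap\cPi$.  Let $\Omega\subset\Hyp^2$ be an open sector with vertex
$x$ whose sides pass through two distinct partners of $x$, at least one of
them in $\Pi$.  Then $\Omega$ contains a point $x'\in A\cap\cPi$ with
$d(x,x')\le2D$.
\end{lem}

\begin{proof}
Choose a short compact arc $E\subset\Omega\cap\Pi$ of the circle of radius $D$
about $x$.  Suppose first that $d_E>D$ on $(A\cap\cPi)\setminus\{x\}$.  The
sets
\[
 A_\eps\coloneqq A\setminus\{d_E<D+\eps\},\qquad
 B_\eps\coloneqq B\cup\{d_E\le\eps\}
\]
are at distance at least $D$.  Since $B$ misses the open disk bounded by the
circle, $\mu(B_\eps)\ge\mu(B)+c\eps$ for some $c>0$.

The set $A\setminus A_\eps$ lies in $\{D\le d_E<D+\eps\}$ and in a disk about
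$x$ of radius $\eta_\eps\to0$.  As $E$ is short, $d_E$ grows at rate at least
$1/2$ near $x$ along the geodesics issuing from a fixed point of $E$.  Polar
coordinates about that point give
$\mu(A\setminus A_\eps)=O(\eps\eta_\eps)=o(\eps)$.

Let $\mu_s$ be the translate of $\mu$ along the axis with center $o_s$.  The
derivative of its density at $s=0$ is $V'(r)\cos\vartheta$ times the density
of $\mu$, which is integrable.  Translations act continuously on $L^1$, so
$s\mapsto\mu_s$ is differentiable in total variation.  For fixed $\delta>0$,
\begin{align*}
 \mu_{\delta\eps}(A_\eps)
  &=\mu(A)+\delta\eps\int_AV'\cos\vartheta\,d\mu+o(\eps),\\
 \mu_{\delta\eps}(B_\eps)
  &\ge\mu(B)+c\eps-\delta\eps\int V'\,d\mu+o(\eps).
\end{align*}
Take $\delta$ small and use \eqref{eq:moment}.  A translate of
$(A_\eps,B_\eps)$ then has both masses larger, which is impossible.

Hence there are $x'\in(A\cap\cPi)\setminus\{x\}$ and $y\in E$ with
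$d(x',y)\le D$, and thus $d(x,x')\le2D$.  If $x'\notin\Omega$, then one of the
two given partners, say $y'$, satisfies $\angle x'xy'<\angle x'xy$.  The law
of cosines gives $d(x',y')<d(x',y)\le D$, a contradiction.
\end{proof}

\begin{lem}[No corners and no innermost tip]\label{lem:partners}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $(x,y)\in\Ndl$, then each of $x,y$ is the only partner of the other.
\item If $y\in B$ lies on the axis, $y_1\le0$, and $r(y)=\min_Br$, then all
partners of $y$ lie on the axis.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By mirror symmetry, it suffices to exclude a second partner $y'$ of $x$.
By \eqref{eq:order}, both partners lie in the closed half-plane bounded by the
line $ox$ on the side of increasing $\vartheta$.  Let $\Omega$ be the sector
between them in this half-plane, and take $x'$ from Lemma~\ref{lem:sector}.
Then $\vartheta(x')>\vartheta(x)$.

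Decrease the angle of $x'$ to $\vartheta(x)$ at fixed radius.  The moving
point stays in $A$, strictly approaches $x$, and ends outside $\Omega$.  Its
first position $x''$ outside $\Omega$ is on a side of $\Omega$, and
$d(x,x'')<2D$.  If $x''\ne x$, then $x''$ is at distance less than $D$ from
$y$ or $y'$, which is impossible.  If $x''=x$, then $A$ contains an arc of the
circle $\{r=r(x)\}$ with $x$ in its interior.  The segments to both partners
are orthogonal to this arc.  Since the partners lie in $\cPi$, they are the
points with radii $r(x)\pm D$ on the ray through $x$.  This contradicts
Lemma~\ref{lem:thin}.

(ii) Suppose that $y$ has a partner $x\in\Pi$.  The reflection of $x$ in the
axis is another partner.  Let $\Omega$ be the sector at $y$ between them that
contains the positive direction of the axis.  The mirror statement of
Lemma~\ref{lem:sector} gives $y'\in B\cap\cPi\cap\Omega$ with $d(y,y')\le2D$.

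Increase the angle of $y'$ to $\pi$ at fixed radius.  The moving point stays
in $B$, and its distance from $y$ does not increase.  It ends outside
$\Omega$ because $r(y')\ge r(y)$.  Let $y''$ be its first position outside
$\Omega$.  If $y''\ne y$, then $y''\in\Pi$ lies on the ray from $y$ through
$x$, and $d(x,y'')\le D$.  So $(x,y'')$ is a needle and $y$ is a second
partner of $x$, contrary to (i).  If $y''=y$, then $r(y)>0$ and $B$ contains
an arc of the circle $\{r=r(y)\}$ with $y$ in its interior.  This forces $x$
onto the axis, again a contradiction.
\end{proof}

For $x,y\in\Hyp^2$, define
\[
 T=(T_0,T_1,T_2)\coloneqq
 (x_1y_2-x_2y_1,\ x_0y_2-x_2y_0,\ x_1y_0-x_0y_1).
\]
Then $\langle T,x\rangle=\langle T,y\rangle=0$ and
$\langle T,T\rangle=\sinh^2d(x,y)$.  Thus $T$ is a tangent vector at both
points, orthogonal to the segment joining them.

\begin{prop}[Needle equation]\label{prop:ode}
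There is $K>0$ such that every maximal solution in $\Pi\times\Pi$ of
\begin{equation}\label{eq:ode}
 \dot x=\frac{T}{w(x)},\qquad \dot y=\frac{T}{Kw(y)}
\end{equation}
that meets $\Ndl$ is contained in $\Ndl$.  Moreover, $T_0>0$ on $\Ndl$.
\end{prop}

\begin{proof}
\emph{Regularity.}  Let $(x,y)\in\Ndl$.  By Lemma~\ref{lem:partners}(i) and
compactness, the nearest points of $B$ to $z$ tend to $y$ as $z\to x$.  Every
point of $\partial A$ near $x$ thus has a partner in $\Pi$, which is unique
and varies continuously.  Near $x$, the function $d_B$ is a minimum of
functions $d(y',\cdot)$ with $y'$ near $y$.  Hence the Lipschitz constant of
$d_B-d(y,\cdot)$ tends to zero on shrinking neighborhoods of $x$.

It follows that $d_B$ increases strictly along rays from $y$ near $x$, and
that $\{d_B=D\}$ is locally a graph in polar coordinates about $y$.  By (N2),
this graph is $\partial A$, and $A$ lies on one side of it.  The same
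Lipschitz estimate at each point of the graph shows that it has a tangent
orthogonal to the needle there.  So it is a $C^1$ curve.  The same holds for
$\partial B$ near $y$, and the partner map is a homeomorphism between these
curves.

\emph{Balance.}  Let $\ell$ denote length weighted by $w$.  Let $E$ be a
compact arc of such a curve in $\partial A$, and let $F\subset\partial B$ be
the arc of its partners.  Then
\begin{equation}\label{eq:tubes}
 \begin{aligned}
 \mu\bigl(\{d_E\le\eps\}\setminus A\bigr)&=\eps\ell(E)+o(\eps),\\
 \mu\bigl(B\cap\{d_E<D+\eps\}\bigr)&\le\eps\ell(F)+o(\eps).
 \end{aligned}
\end{equation}
The first line is the measure of a one-sided tube about a $C^1$ arc.  The set
in the second line shrinks to $F$ and lies in $\{D\le d_A<D+\eps\}$.  Moving
along a shortest segment to $A$ shows that each of its points is within
$\eps$ of $\{d_A=D\}$, which near $F$ is $\partial B$.  For small $\eps$, the
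set therefore lies in the one-sided $\eps$-tube about any arc containing $F$
in its interior.  This proves the second line.

Take a second such pair of arcs $E',F'$ with $E\cap E'=\emptyset$.  For $c>0$,
the sets
\[
 \bigl(A\cup\{d_E\le\eps\}\bigr)\setminus\{d_{F'}<D+c\eps\},\qquad
 \bigl(B\cup\{d_{F'}\le c\eps\}\bigr)\setminus\{d_E<D+\eps\}
\]
are at distance at least $D$.  Since $d(E,F')>D$, the deletions miss the added
tubes for small $\eps$.  By \eqref{eq:tubes} and its mirror statement, the
masses change by at least
\[
 \eps\bigl(\ell(E)-c\ell(E')\bigr)+o(\eps),\qquad
 \eps\bigl(c\ell(F')-\ell(F)\bigr)+o(\eps).
\]
No $c$ can make both coefficients positive, so
$\ell(E)/\ell(F)\le\ell(E')/\ell(F')$.  Exchanging the arcs gives equality.
Any two short arcs are disjoint from a third, so there is a constant $K$ with
$\ell(E)=K\ell(F)$ for all such arcs.

\emph{The equation.}  Parametrize $\partial A$ near $x$ so that
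$\dot x=T/w(x)$.  The balance relation shows that the partner $y(\tau)$ is
$C^1$, with $\dot y=\pm T/(Kw(y))$.  The sign is positive, because
\begin{multline*}
 \langle x(\tau)-x(\tau'),y(\tau)-y(\tau')\rangle\\
 =\cosh d(x(\tau),y(\tau'))+\cosh d(x(\tau'),y(\tau))-2\cosh D\ge0.
\end{multline*}
Thus $\Ndl$ is locally invariant under the smooth system \eqref{eq:ode}.
Being closed, it contains every maximal solution that meets it.

\emph{Positivity.}  We have
$T_0=\sinh r(x)\sinh r(y)\sin(\vartheta(y)-\vartheta(x))\ge0$ by
\eqref{eq:order}.  Suppose that $T_0=0$ at a needle.  Then $x,y$ lie on one
ray from $o$, with radii $\rho,\rho'$ differing by $D$, and $T$ is tangent to
the circles about $o$.  The nonnegative function $\vartheta(y)-\vartheta(x)$
vanishes at that time, so the two angular velocities agree.  By
\eqref{eq:ode}, this means $p(\rho)=Kp(\rho')$.

This condition does not involve the common angle.  The nonvanishing field
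\eqref{eq:ode} is therefore tangent to the whole curve of pairs with radii
$\rho,\rho'$ and a common angle in $(0,\pi)$.  That curve lies in $\Ndl$, so
$S_\rho\subset A$ and $S_{\rho'}\subset B$.  This contradicts
Lemma~\ref{lem:spheres}.
\end{proof}

\section{Tangential curvature and nesting}\label{sec:nesting}

Define the \emph{flux} of a needle by
\[ J\coloneqq x_2w(x)-Ky_2w(y). \]

\begin{lem}[Flux identities]\label{lem:flux}
Along a solution of \eqref{eq:ode} in $\Ndl$,
\begin{equation}\label{eq:flux}
 \dot J=-T_0\Bigl(\Lambda(r(x))\frac{x_2}{x_0}
 -\Lambda(r(y))\frac{y_2}{y_0}\Bigr).
\end{equation}
Moreover, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $T_1<0$ and $x_0>y_0$, then $\dot J<0$ and $x_2>y_2$.
\item If $T_1=0$, then $\dot T_1$ is a positive multiple of $J$.
\item If $T_1\le0$ and $J\le0$, then the derivative of $x_0/y_0$ is
nonnegative.
\item If $T_1\le0$ and $x_1+y_1>0$, then $x_0>y_0$.
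\end{enumerate}
\end{lem}

\begin{proof}
The derivative of $V(r(x))$ is $\Lambda(r(x))\dot x_0/x_0$.  Hence
\[
 \frac d{d\tau}\bigl(x_2w(x)\bigr)
 =(n-1)T_2-T_0\Lambda(r(x))\frac{x_2}{x_0}.
\]
Subtracting the corresponding formula for $Ky_2w(y)$ gives \eqref{eq:flux}.
The sign of $T_1$ is that of $y_2/y_0-x_2/x_0$.  Since $\Lambda$ is positive
and nondecreasing, (i) follows.

Put $a\coloneqq1/w(x)$ and $b\coloneqq1/(Kw(y))$, so that $abJ=bx_2-ay_2$.
Differentiation gives
\[ \dot T_1=T_0(ay_2-bx_2)+T_2(bx_0-ay_0). \]
If $T_1=0$, then $x_0=cx_2$ and $y_0=cy_2$ for some $c>1$, and $T_2=cT_0$.
Thus $\dot T_1=(c^2-1)T_0\,abJ$, which is (ii).  In (iii), we have
$a/b\ge x_2/y_2\ge x_0/y_0$, and the logarithmic derivative of $x_0/y_0$ is
$T_0(a/x_0-b/y_0)\ge0$.

For (iv), suppose that $x_0\le y_0$.  Since $z_2/z_0=\tanh r\sin\vartheta$,
the condition $T_1\le0$ gives $\sin\vartheta(x)\ge\sin\vartheta(y)$.  Together
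with $\vartheta(x)<\vartheta(y)$, this yields
$\cos\vartheta(y)\le-|\cos\vartheta(x)|$.  Hence $y_1\le-|x_1|$, contrary to
$x_1+y_1>0$.
\end{proof}

\begin{prop}[Needles do not turn back]\label{prop:turning}
No needle satisfies both $x_1+y_1>0$ and $T_1<0$.
\end{prop}

\begin{proof}
We use two compactness facts.  First, $z_2w(z)$ is proportional to
$p(r)\sin^{n-1}\vartheta$, so $\{z\in\Pi\mid z_2w(z)\ge\delta\}$ is compact
for $\delta>0$.  Second, neither the forward nor the backward half of a
maximal solution in $\Ndl$ stays in a compact subset of $\Pi\times\Pi$.  Such
a half would exist for infinite time, with $x_0$ bounded and
$\dot x_0=T_0/w(x)$ bounded below by a positive constant.

Suppose that a solution passes through a needle as in the statement at time
$0$.  All item numbers below refer to Lemma~\ref{lem:flux}.  By (iv),
$x_0>y_0$ at time $0$.

\emph{Case 1: $J(0)\le0$.}  Follow the solution forward.  As long as $T_1<0$
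and $x_0>y_0$, the flux decreases strictly by (i), and $x_0/y_0$ does not
decrease by (iii).  These two inequalities could therefore first fail only
through $T_1=0$.  At that time we would have $\dot T_1\ge0$ and $J<0$,
contrary to (ii).  So they persist.  From any positive time on, we then have
$Ky_2w(y)\ge-J\ge\delta$ for some $\delta>0$.  Thus $y$ stays in a compact
subset of $\Pi$.  So does $x$, because $x_2>y_2$ and $d(x,y)=D$.  This
contradicts the second compactness fact.

\emph{Case 2: $J(0)>0$.}  Follow the solution backward.  As long as $T_1<0$,
the sum $x_1+y_1$ is at least its value at time $0$.  Hence $x_0>y_0$ by (iv),
and $J\ge J(0)$ by (i).  At the last zero of $T_1$ before time $0$ we would
have $\dot T_1\le0$ and $J>0$, contrary to (ii).  So there is no such zero.
Now $x_2w(x)\ge J(0)$, and $x$ stays in a compact subset of $\Pi$.  The point
$y$ is bounded but cannot stay in a compact subset of $\Pi$.

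Passing to a limit, we obtain partners $x\in\Pi$ and $y$ on the axis with
$x_1+y_1>0$ and $T_0=-x_2y_1\ge0$.  Thus $y=o_{-r(y)}$ and $x_1>0$.  For
$0\le\rho<r(y)$,
\[ \cosh d(x,o_{-\rho})=x_0\cosh\rho+x_1\sinh\rho<\cosh D, \]
so $o_{-\rho}\notin B$.  By (N1), $r(y)=\min_Br$.  This contradicts
Lemma~\ref{lem:partners}(ii).
\end{proof}

The next statement does not require the two masses to be equal.

\begin{thm}[Nesting]\label{thm:nesting}
Under \eqref{eq:hypothesis}, every normalized pair satisfies
\[ A\subset\{u\ge t\}\qquad\text{or}\qquad B\subset\{u\le-t\}. \]
\end{thm}

\begin{proof}
We claim that if $B$ contains a point $y^*$ with $u(y^*)>-t$, then
$B\cap S_\rho$ meets $\{u>-t\}$ for every $\rho>r(y^*)$.  Suppose that this
fails for some $\rho$.  Write $u(y^*)=-t+2\eta$, and define $v$ on $\Hyp^2$ by
\[
 \sinh v(z)=\langle e,z\rangle,\qquad e\coloneqq(0,\cos\eps,\sin\eps).
\]
This is the signed distance from a slightly rotated line through $o$.  Choose
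$\eps\in(0,\pi/2)$ so small that $|u-v|<\eta/2$ on $\{r\le\rho+D\}$.  Let $y$
maximize $v$ on $B\cap\cPi\cap\{r\le\rho\}$.  Then $v(y)>-t+\eta$, and hence
$r(y)<\rho$.  Since $v$ has no local maximum in $\cPi$, we have
$y\in\partial B$.

If a motion of $y$ in $\cPi$ increases its distance from every partner at a
positive rate, then it enters $\{d_A>D\}\subset B$.  Such a motion cannot also
increase $v$.  There are four cases.

\emph{(a) $y\in\Pi$ has a partner $x\in\Pi$.}  Here $\partial B$ is a $C^1$
curve whose outer normal points toward $x$.  By maximality, this normal is
$\nabla v(y)$, a positive multiple of $e+\langle e,y\rangle y$.  Hence
$v(x)=v(y)+D$, and $x=\alpha y+\beta e$ with $\beta>0$.  The first relation
gives $u(x)+u(y)>0$, that is, $x_1+y_1>0$.  The second gives
$T_1=-\beta y_0\sin\eps<0$.  This contradicts
Proposition~\ref{prop:turning}.

\emph{(b) $y\in\Pi$ and all its partners lie on the axis.}  Increase $y_2$
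with $y_1$ fixed.  Then $v$ increases.  For every partner $x$, the quantity
$\cosh d(x,y)=x_0y_0-x_1y_1$ also increases at a positive rate, a
contradiction.

\emph{(c) $y$ lies on the axis and $y_1>0$.}  By (N1), $S_{r(y)}\subset B$.
The point of this sphere with $\vartheta=\eps$ has a larger value of $v$, a
contradiction.

\emph{(d) $y=o_{-s}$ with $s\ge0$.}  Maximality and (N1) give $s=\min_Br$.  By
Lemma~\ref{lem:partners}(ii), the partners of $y$ lie on the axis.  If
$o_{-s-D}\in A$, then $S_{s+D}\subset A$, so $B$ is contained in $S_s$ near
$y$, contrary to (N2).  The only partner is therefore $o_{D-s}$.  The motion
with $\dot y_2=1$ and $\dot y_1=-\frac12\tan\eps$ increases both $v$ and the
distance from this partner at positive rates, a contradiction.

This proves the claim.  If both inclusions in the theorem fail, the claim and
its mirror statement give a radius $\rho>t$ and points $x\in A$, $y\in B$ of
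$S_\rho\cap\cPi$ with $u(x)<t$ and $u(y)>-t$.  Since $A$ and $B$ are disjoint,
(N1) gives $\vartheta(x)<\vartheta(y)$.  Both points thus lie in the interior
of the arc $S_\rho\cap\cPi\cap\{|u|\le t\}$.  The endpoints of this arc are
reflections of each other in $H$, at distance $2t$.  Hence $d(x,y)<D$, which
is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=q(\kappa)$.  The sets $\{u_H\ge t\}$ and $\{u_H\le-t\}$ have mass
$\kappa$ and distance $2t$.  It suffices to show that every admissible pair
$(A,B)$ with both masses at least $\kappa$ has this form.

First let the pair be normalized.  By Theorem~\ref{thm:nesting} and mirror
symmetry, we may assume $A\subset\{u\ge t\}$.  Equality holds because $A$ is
closed and $\mu(A)\ge\kappa$.  Then $B\subset\{u\le-t\}$, with equality for
the same reason.

By Proposition~\ref{prop:existence}, every admissible pair with both masses at
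least $\kappa$ therefore has both masses equal to $\kappa$ and is extremal.
Moreover, for $\rho$ in a set $I\subset(t,+\infty)$ of full measure, its
sections have the spherical measure of a cap of angular radius $\alpha(\rho)$,
where $\cos\alpha(\rho)=\sinh t/\sinh\rho$.  Their angular distance is at
least $\pi-2\alpha(\rho)$.  By the equality case on the sphere, they are caps
with centers $\pm e(\rho)\in\Sph^{n-1}$.

Let $\gamma(\rho,\rho')$ be the angle opposite the side $2t$ in the hyperbolic
triangle with sides $\rho,\rho',2t$.  For nearby $\rho,\rho'\in I$, the
inequality $d(A\cap S_\rho,B\cap S_{\rho'})\ge2t$ gives
\[
 \angle\bigl(e(\rho),e(\rho')\bigr)
 \le\pi-\alpha(\rho)-\alpha(\rho')-\gamma(\rho,\rho').
\]
The right-hand side is symmetric, smooth near the diagonal of
$(t,+\infty)^2$, and zero on it.  It is thus locally $O(|\rho-\rho'|^2)$.
Summing over fine partitions with points in $I$ shows that $e$ is constant.
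Let $H'$ be the hyperplane through $o$ with normal $e$.  Closedness gives
$A\supset\{u_{H'}\ge t\}$ and $B\supset\{u_{H'}\le-t\}$, and
$d(A,B)\ge2t$ turns both inclusions into equalities.
\end{proof}

\section{Observable diameter and the two Gaussians}\label{sec:gaussians}

Let $g$ be the density of $u$ under $\mu$.  It is even, continuous, and
positive.

\begin{prop}[Exact observable diameter]\label{prop:obsdiam}
Assume \eqref{eq:hypothesis}.  There is $m\ge0$ such that $g$ is nondecreasing
on $[0,m]$ and nonincreasing on $[m,+\infty)$.  If $\ltan\ge0$, one can take
$m=0$.  For $0<\kappa<1$,
\[ \ObsDiam(X;-\kappa)\le2q(\kappa/2), \]
with equality if $m=0$ or if $\kappa\le\mu(u\ge m)$.
\end{prop}

\begin{proof}
Define $P$ by $P(\log\cosh r)=e^{-V(r)}\cosh^{n-1}r$, and put $P=0$ on
$(-\infty,0)$.  At $\log\cosh r$, its logarithmic derivative is $-\ltan(r)$.
Hence $P$ is log-concave, and it is integrable because $\ltan$ is eventually
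positive.

In Fermi coordinates about $H$, the volume element is
$\cosh^{n-1}u\,du\,d\operatorname{vol}_H$, and $\cosh r=\cosh u\cosh\rho$,
where $\rho$ is the radius in $H$.  Substituting $s=\log\cosh\rho$ gives
\[
 g(u)=\mathrm{const}\int_0^\infty P(\log\cosh u+s)\,
 (1-e^{-2s})^{(n-3)/2}e^{-s}\,ds.
\]
The kernel is integrable, decreasing for $n=2$, and log-concave for $n\ge3$.
The convolution of a log-concave density with a unimodal density is unimodal
\cite{ibragimov}, and this gives $m$.  If $\ltan\ge0$, then $P$ is
nonincreasing on $[0,+\infty)$, and so is $g$.

Let $f$ be $1$-Lipschitz, with lower and upper $\kappa/2$-quantiles $a\le b$.
The interval $[a,b]$ has $f_*\mu$-measure at least $1-\kappa$.
Theorem~\ref{thm:main}, applied to $\{f\le a\}$ and $\{f\ge b\}$, gives
$b-a\le2q(\kappa/2)$.

For equality take $f=u$.  If $m=0$, a symmetric interval has the largest mass
among intervals of its length, which suffices.  In general, an interval
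omitting tails of masses $\kappa_0,\kappa_1$ has length
$q(\kappa_0)+q(\kappa_1)$.  Since $q'=-1/g(q)$, the function $q$ is decreasing
and convex on $(0,\mu(u\ge m)]$.  The length is therefore at least
$2q(\kappa/2)$ whenever $\kappa_0+\kappa_1\le\kappa\le\mu(u\ge m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussians}]
(i) Both potentials are smooth and even, with $V'>0$ on $(0,+\infty)$.  The
function $\Lambda$ equals
\[
 \frac{r\coth r}{\sigma^2}
 \qquad\text{or}\qquad
 \frac{r\coth r}{\sigma^2}+(n-1)\psi(r),\quad
 \psi(r)\coloneqq\coth^2r-\frac{\coth r}r.
\]
Here $r\coth r$ increases strictly from $1$.  Also $\psi(0+)=1/3$, and
\begin{align*}
 r^2\sinh^3r\;\psi'(r)
 &=\cosh r\sinh^2r+r\sinh r-2r^2\cosh r\\
 &=\sum_{k\ge3}\Bigl(\frac{9^k-1}4-8k^2+6k\Bigr)\frac{r^{2k}}{(2k)!}>0.
\end{align*}
This proves (i).  The values at $r=0$ give the last column of
Table~\ref{tab:gaussians}.

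(iii) By \cite[Theorem~5.1]{yokota}, $\mathbf R-\bar r_n$ converges in
distribution to $\sigma_*G$.  The independent variable $\sqrt n\,\Theta_1$
converges in distribution to $G'$.  We have
$|u|=\arsinh(\sinh\mathbf R\,|\Theta_1|)$, and the argument of $\arsinh$ tends
to infinity in probability.  With $b_n\coloneqq\bar r_n-\frac12\log n$, it
follows that
\begin{equation}\label{eq:limit-law}
 |u|-b_n\overset{\mathrm d}{\longrightarrow}W\coloneqq\sigma_*G+\log|G'|.
\end{equation}
The law of $W$ has a positive density on $\R$, so quantiles converge.  Since
$|u|\ge q_n(\kappa)$ has probability $2\kappa$, we get
$q_n(\kappa)-b_n\to\omega$.  Now apply \eqref{eq:main}.

(ii) Take $m_n$ from Proposition~\ref{prop:obsdiam}.  The distribution
function of $|u|-b_n$ is convex on $(-\infty,m_n-b_n]$.  No distribution
function is convex on all of $\R$, so \eqref{eq:limit-law} shows that
$m_n-b_n$ is bounded above.  As $W$ has full support, the positive masses of
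the sets $\{u\ge m_n\}$ have a positive infimum $\kappa_\sigma$.  Both
assertions now follow from Proposition~\ref{prop:obsdiam}.
\end{proof}

\section{Unequal masses and the role of the hypothesis}\label{sec:limits}

\begin{prop}[Unequal masses]\label{prop:unequal}
Assume \eqref{eq:hypothesis} with $\ltan$ strictly increasing.  If
$\kappa_0,\kappa_1>0$, $\kappa_0+\kappa_1<1$, and $\kappa_0\ne\kappa_1$, then
\[ \Sep(X;\kappa_0,\kappa_1)>q(\kappa_0)+q(\kappa_1). \]
\end{prop}

\begin{proof}
Put $D\coloneqq q(\kappa_0)+q(\kappa_1)>0$.  Suppose that the pair
$\{u\ge q(\kappa_0)\}$, $\{u\le-q(\kappa_1)\}$ is extremal.  It is then
normalized, and its needles are perpendicular to $H$, so $T_1=0$ on $\Ndl$.
Lemma~\ref{lem:flux}(ii) gives $J=0$ on $\Ndl$, and \eqref{eq:flux} gives
$\Lambda(r(x))=\Lambda(r(y))$.  Hence $r(x)=r(y)$, which forces
$\kappa_0=\kappa_1$, a contradiction.

Some admissible pair $(A,B)$ thus has masses larger than
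$\kappa_0,\kappa_1$.  For small $\eps>0$, the sets $\{d_B\ge D+\eps\}$ and $B$
prove the inequality.
\end{proof}

We do not determine the exact value for unequal masses.

\begin{prop}[Log-concavity is not enough]\label{prop:counterexample}
For $n=2$ there is a smooth, even, strictly convex $V$ for which
\eqref{eq:measure} is a probability measure and
$\Sep(X;\kappa,\kappa)>2q(\kappa)$ for some $\kappa\in(0,1/2)$.
\end{prop}

\begin{proof}
First take $V(r)=\frac32|r|$.  Direct integration gives
$p(r)=\frac54e^{-3r/2}\sinh r$ and $g(0)=5/(6\pi)$.  Since $e^{r/2}p(r)$ is
increasing, $\mu(r\ge\rho)\ge2p(\rho)$.  At the median radius $\rho$ this
gives $p(\rho)\le1/4<g(0)$.

As $\kappa\uparrow1/2$, the centered annulus leaving mass $\kappa$ on each
side has width asymptotic to $(1-2\kappa)/p(\rho)$.  The width of the slab is
asymptotic to $(1-2\kappa)/g(0)$.  Fix $\kappa$ for which the annulus is
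strictly wider.  The inequality persists for
$V(r)=\frac32\sqrt{r^2+\delta^2}$ with small $\delta>0$, because the measures
converge in total variation as $\delta\to0$.
\end{proof}

\begin{rem}[Why perimeter bounds do not suffice]\label{rem:profile}
Consider the Riemannian Gaussian with fixed $\sigma$.  Cones from $o$ over
spherical caps take every mass in $(0,1)$, and their weighted perimeter is at
most $\sqrt n\,\mathbb E[1/\sinh\mathbf R]$.  Completing the square gives
\[
 \int_0^\infty e^{-r^2/2\sigma^2}\sinh^kr\,dr
 \sim2^{-k}\sqrt{2\pi}\,\sigma e^{k^2\sigma^2/2}\qquad(k\to+\infty),
\]
so $\mathbb E[1/\sinh\mathbf R]\sim2e^{-(n-3/2)\sigma^2}$.  If $\mathcal I$ is
the isoperimetric profile, the usual upper bound
$\int_\kappa^{1-\kappa}dv/\mathcal I(v)$ for the separation distance is
therefore at least of order $e^{n\sigma^2}/\sqrt n$.  By
Theorem~\ref{thm:gaussians}, the true value is asymptotic to $2n\sigma^2$.
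\end{rem}

\end{document}
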